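# A sharp dimension bound for the gap between stable strong duality and e′-convexity on evenly convex domains in Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fajardo and Vidal proved that e′-convexity of the projected epigraph of a c-conjugate perturbation function is sufficient, but not necessary, for stable strong duality. We determine how far it is from being necessary for proper evenly convex perturbation functions on $\mathbb R^n\times\mathbb R^m$ whose domain is also evenly convex. At each feasible parameter $u$, the failure of e′-convexity is recorded by a cone $\Delta(u)\subset\mathbb R^n$, which is Lebesgue null under the interior point condition. We prove that, for $0<s\le1$, the parameters at which $\Delta(u)$ has Hausdorff dimension at least $n-1+s$ form a set of dimension at most $m-2s/(1+s)$. For all $n\ge3$ we construct a Fenchel problem (where $m=n$) and, for all $m\ge1$, a Lagrange problem, each attaining this bound for every $s$ at once. In both, the objective function is the indicator of an open half-space.

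**Keywords:** Evenly convex function, c-conjugation, stable strong duality, strict complementarity, Hausdorff dimension.

**Mathematics Subject Classification (2020):** 52A20, 26B25, 90C25, 28A78.

## 1 Introduction

In the perturbational approach to duality, a function $\Phi:X\times\Theta\to\overline{\mathbb R}$ describes a family of problems

$$(GP_u)\qquad \text{Inf}\ \ \Phi(x,u)\quad\text{s.t.}\ \ x\in X,$$

and provides each of them with a dual. One speaks of *stable strong duality* at $u$ when the dual is solvable and has the primal value, whatever continuous linear functional is added to the objective.

For evenly convex functions, which allow strict inequalities among the constraints, Fenchel conjugation is replaced by the c-conjugation of [13]. Fajardo and Vidal [9] showed that two regularity conditions from [7] imply stable strong duality in this setting. The first, (C1), is an interior point condition. The second, (C2), requires a projection of $\operatorname{epi}\Phi^c$ to be e′-convex. Its classical counterpart, a closedness condition, characterizes stable strong duality. As observed in [9], (C2) does not, and it may fail even under (C1). Conditions of this type were later used for converse and total duality [8], and c-conjugate duality has been extended to DC problems [10, 11]. To our knowledge, the size of the failure of (C2) has not been studied.

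We will see that this failure is a form of failure of strict complementarity, and the closest earlier results belong to that subject. Pataki and Tunçel [15] and Drusvyatskiy and Lewis [4] deduced from a theorem of Larman [12] that strict complementarity is generic in convex optimization; see also [5]. For semi-algebraic data, the exceptional pairs of objectives and right-hand sides have positive codimension [3]. These results do not say how many right-hand sides can have an unusually large set of exceptional objectives.

We answer this question for (C2) when $X=\mathbb R^n$, $\Theta=\mathbb R^m$, and $\Phi$ is a proper evenly convex function with evenly convex domain. To each feasible $u$ we attach a cone $\Delta(u)\subset\mathbb R^n$. Condition (C2) means $\Delta(u)=\emptyset$, whereas stable strong duality means $0\notin\Delta(u)$. Our main result is that

$$\dim\{u\mid \dim\Delta(u)\ge n-1+s\}\ \le\ m-\frac{2s}{1+s},\qquad 0<s\le1,\tag{1}$$

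where $\dim$ is Hausdorff dimension, and that (1) is attained for every $n\ge3$ and $m\ge1$.

Section 2 collects the tools we need. In Section 3 we introduce $\Delta(u)$, show with the help of [4] that it is null under (C1), and explain why the hypothesis on the domain cannot be dropped. Section 4 proves (1). Sections 5 and 6 contain the extremal Fenchel and Lagrange problems, and a consequence for gradient images of level sets of convex functions.

## 2 Preliminaries

Throughout, $X=\mathbb R^n$ and $\Theta=\mathbb R^m$ are identified with their duals, and $b=(b_X,b_\Theta)$ for $b\in X\times\Theta$. The open unit ball of $X$ is $B$, and $\operatorname{vol}$ is Lebesgue measure. For a convex set $K$, we write $\operatorname{ri}K$, $\operatorname{rb}K$, $\delta_K$, $\sigma_K$ and $N_K(z)$ for its relative interior, relative boundary, indicator function, support function and normal cone at $z$. If $K\subset X\times\Theta$, then $K_u:=\{x\mid(x,u)\in K\}$. Standard facts on convexity and on Hausdorff dimension can be found in [16] and [14].

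A set $D$ is *evenly convex* (*e-convex*) if, for each $z\notin D$, some $b$ satisfies $\langle z'-z,b\rangle<0$ for all $z'\in D$. A function is e-convex if its epigraph is. Put $W:=X\times X\times\mathbb R$ and

$$c(x,(x^*,y,\alpha)):=\begin{cases}\langle x,x^*\rangle&\text{if }\langle x,y\rangle<\alpha,\\+\infty&\text{otherwise.}\end{cases}$$

For $F:X\to\overline{\mathbb R}$, let $F^c:=\sup_x\{c(x,\cdot)-F(x)\}$ and $F^{cc'}:=\sup_{\zeta\in W}\{c(\cdot,\zeta)-F^c(\zeta)\}$, where $(+\infty)-(+\infty)=-\infty$. The same notation is used on $X\times\Theta$. If $F$ is proper, with Fenchel conjugate $F^*$, the definition gives

$$F^c(x^*,y,\alpha)=\begin{cases}F^*(x^*)&\text{if }\langle x,y\rangle<\alpha\text{ for all }x\in\operatorname{dom}F,\\+\infty&\text{otherwise.}\end{cases}\tag{2}$$

If $F$ is also e-convex, then $F^{cc'}=F$ (see [13]). A subset of $W\times\mathbb R$ is *e′-convex* if it is an intersection of sets $\operatorname{epi}\{c(x,\cdot)-r\}$, with $(x,r)\in X\times\mathbb R$. The corresponding hull is denoted by $\operatorname{e'co}$.

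We will use three known results.

**Theorem 2.1** ([18, Theorem 2.7.1]) *If $G:X\times\Theta\to\overline{\mathbb R}$ is proper and convex and $0\in\operatorname{ri}\Pr_\Theta(\operatorname{dom}G)$, then $G(\cdot,0)^*(y)=\min_vG^*(y,v)$ for all $y$.*

In particular, let $K$ be convex and $u\in\operatorname{ri}\Pr_\Theta K$. Every inequality $\langle x,y\rangle\le\alpha$ valid on $K_u$ then extends to an inequality $\langle x,y\rangle+\langle u'-u,v\rangle\le\alpha$ valid for all $(x,u')\in K$.

**Theorem 2.2** ([4, Theorem 3.3], for an indicator function) *For any convex set $C\subset\mathbb R^n$, the set $\bigcup_{x\in C}\operatorname{rb}N_C(x)$ is Lebesgue null.*

**Theorem 2.3** (Shen [17]) *For $1/2<\lambda<1$, the graph of the Weierstrass function $\mathcal W_\lambda(\xi):=\sum_{j\ge0}\lambda^j\cos(2\pi2^j\xi)$ has Hausdorff dimension $2+\log_2\lambda$.*

The same holds for the graph over any dyadic interval, because $\mathcal W_\lambda$ has period one and $\mathcal W_\lambda(\xi)-\lambda^N\mathcal W_\lambda(2^N\xi)$ is smooth.

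## 3 Stable strong duality and the defect of (C2)

Let $\Phi$ be proper and e-convex, and put $D:=\operatorname{dom}\Phi$ and $U:=\Pr_\Theta D$. For $u\in U$, the perturbation function of $(GP_u)$ is $\Phi_u(x,u'):=\Phi(x,u+u')$. Following [9], stable strong duality holds at $u$ if, for all $x^*$,

$$\inf_x\{\Phi(x,u)+\langle x,x^*\rangle\}=\max_{u^*,v\in\Theta,\ \alpha>0}-\Phi_u^c((-x^*,u^*),(0,v),\alpha).$$

The two regularity conditions read as follows at $u$:

(C1) $u\in\operatorname{ri}U$.

(C2) $P_u:=\Pr_{W\times\mathbb R}(\operatorname{epi}\Phi_u^c)$ is e′-convex.

**Definition 3.1** *The defect of (C2) at $u\in U$ is the cone*

$$\Delta(u):=\{y\in\mathbb R^n\mid(x^*,y,\alpha,\beta)\in(\operatorname{e'co}P_u)\setminus P_u\text{ for some }x^*,\alpha,\beta\}.$$

*For $0<s\le1$, we put $E_s:=\{u\in U\mid\dim\Delta(u)\ge n-1+s\}$.*

Thus (C2) holds at $u$ exactly when $\Delta(u)=\emptyset$.

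**Lemma 3.1** *Stable strong duality holds at $u\in U$ if and only if $0\notin\Delta(u)$. This is the case under (C1), and then $y\in\Delta(u)$ if and only if there is $\alpha$ such that*

$$\langle x,y\rangle<\alpha\quad\text{for all }x\in D_u,\tag{3}$$

*while no $v\in\Theta$ satisfies*

$$\langle x,y\rangle+\langle u'-u,v\rangle<\alpha\quad\text{for all }(x,u')\in D.\tag{4}$$

**Proof.** The inclusion $P_u\subset\operatorname{epi}\{c(x,\cdot)-r\}$ means $\Phi_u^{cc'}(x,0)\le r$, that is, $\Phi(x,u)\le r$. Hence $\operatorname{e'co}P_u=\operatorname{epi}\Phi(\cdot,u)^c$, as in [7, Lemma 5.3]. Consider the sets

$$\mathcal A:=\Pr\nolimits_{X\times\mathbb R}(\operatorname{epi}\Phi_u^*)\ \subset\ \mathcal B:=\operatorname{epi}\Phi(\cdot,u)^*\neq\emptyset.$$

By (2), a point $(x^*,y,\alpha,\beta)$ lies in $\operatorname{e'co}P_u$ exactly when $(x^*,\beta)\in\mathcal B$ and (3) holds. It lies in $P_u$ exactly when $(x^*,\beta)\in\mathcal A$ and (4) holds for some $v$.

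For $y=0$, both (3) and the solvability of (4) mean $\alpha>0$. So $0\notin\Delta(u)$ is equivalent to $\mathcal A=\mathcal B$. By (2), one may take $v=0$ in the dual problem, so stable strong duality is also equivalent to $\mathcal A=\mathcal B$. Under (C1) this equality follows from Theorem 2.1, which gives the last assertion. ■

**Definition 3.2** *Let $K\subset X\times\Theta$ be closed and convex. A witness at $u$ is a tuple $(x,y,v,a,b)$ such that $z:=(x,u)$ and $z^*:=(y,v)$ satisfy*

$$z,\ z+a\in K,\qquad z^*,\ b\in N_K(z),\qquad\langle a,z^*\rangle=0,\qquad\langle a,b\rangle<0,\qquad|b|=1.$$

*We denote by $\Gamma(u)$ the set of vectors $y$ that occur in a witness at $u$.*

A witness says that $z$ lies in an exposed face of $K$ strictly smaller than the face exposed by $z^*$. When all faces of $K$ are exposed, this means that $z$ is not in the relative interior of the latter face, which is the usual failure of strict complementarity.

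**Lemma 3.2** *Let $D$ be e-convex, $K:=\operatorname{cl}D$, $u\in\operatorname{ri}U$ and $y\in\Delta(u)\setminus\operatorname{rb}(\operatorname{dom}\sigma_{K_u})$. Then $y\in\Gamma(u)$, and $y\in\operatorname{rb}N_{K_u}(x)$ for some $x\in K_u\setminus D_u$.*

**Proof.** Take $\alpha$ as in Lemma 3.1. Since $X\times\{u\}$ meets $\operatorname{ri}D$, we have $K_u=\operatorname{cl}D_u$, and so $\sigma_{K_u}(y)\le\alpha$. Theorem 2.1 gives $v$ with

$$\langle x',y\rangle+\langle u'-u,v\rangle\le\sigma_{K_u}(y)\quad\text{for all }(x',u')\in K.$$

As (4) fails, $\sigma_{K_u}(y)=\alpha$ and equality holds at some $z_1\in D$.

Since $y\in\operatorname{ri}(\operatorname{dom}\sigma_{K_u})$, the support function is subdifferentiable at $y$. Thus $\langle x,y\rangle=\alpha$ for some $x\in K_u$, and $z:=(x,u)\notin D$ by (3). Even convexity gives a unit vector $b$ with $\langle z'-z,b\rangle<0$ for all $z'\in D$. Then $(x,y,v,z_1-z,b)$ is a witness.

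Both $y$ and $b_X$ belong to $N_{K_u}(x)$. If $y$ were in the relative interior of this cone, then $y-\varepsilon b_X$ would belong to it for some $\varepsilon>0$. By Theorem 2.1, we would have $(y-\varepsilon b_X,v')\in N_K(z)$ for some $v'$. Adding $\varepsilon b$ shows that $v'+\varepsilon b_\Theta$ solves (4), a contradiction. ■

**Proposition 3.1** *If $D$ is e-convex and (C1) holds at $u$, then $\Delta(u)$ is Lebesgue null. If, in addition, $D$ is closed or $n\le2$, then $\dim\Delta(u)\le n-1$.*

**Proof.** The set $\operatorname{rb}(\operatorname{dom}\sigma_{K_u})$ has dimension at most $n-1$. The first assertion now follows from Lemma 3.2 and Theorem 2.2, and the closed case from $K_u\setminus D_u=\emptyset$.

The relative boundary of a convex cone of dimension at most one lies in $\{0\}$, which settles $n=1$. For $n=2$, only countably many normal cones of $K_u$ are two-dimensional, since their interiors are disjoint. Each contributes at most two rays. ■

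An e-convex function need not have an e-convex domain. Without that hypothesis, both Proposition 3.1 and (1) fail.

**Example 3.1** Let $m=1$. Put $\Phi(x,u):=u^2/(1-|x|)$ if $|x|<1$ and $u\ge0$, $\Phi(x,0):=0$ if $|x|=1$, and $\Phi:=+\infty$ elsewhere. This function is convex and lower semicontinuous, and (C1) holds at every $u>0$.

For $u>0$ and $y\ne0$, (3) holds with $\alpha=|y|$. Letting $x\to y/|y|$ in (4) forces $v=0$, and then (4) fails at $(y/|y|,0)\in D$. Hence $\Delta(u)=\mathbb R^n\setminus\{0\}$ for all $u>0$.

## 4 Size of the exceptional set

Let $K\subset X\times\Theta$ be closed and convex, with $\Omega:=\operatorname{int}\Pr_\Theta K\ne\emptyset$. For $q\in X$ and $u\in\Omega$, define

$$L_x(q):=\langle x,q\rangle-\tfrac12|x|^2,\qquad V(q,u):=\max_{x\in K_u}L_x(q).$$

The function $V$ is convex in $q$ and concave in $u$. The maximum is attained at the projection $\pi_u(q)$ of $q$ onto $K_u$, and the 1-Lipschitz map $\pi_u$ is the gradient of $V(\cdot,u)$.

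If $(y,v)\in N_K(x,u)$ and $q=x+y$, then $\pi_u(q)=x$ and

$$V(q+h,u')+\langle u'-u,v\rangle\le L_x(q+h)+\tfrac12|h|^2\quad\text{for all }h\in X,\ u'\in\Omega.\tag{5}$$

Indeed, for $x'\in K_{u'}$,

$$L_{x'}(q+h)-L_x(q+h)=\langle x'-x,y+h\rangle-\tfrac12|x'-x|^2\le-\langle u'-u,v\rangle+\tfrac12|h|^2.$$

For small $w>0$, we measure the concavity of $V$ in the parameter by

$$\omega(q,u,w):=\sum_{i=1}^m\big[2V(q,u)-V(q,u+we_i)-V(q,u-we_i)\big]\ge0.$$

The next lemma is an instance of the known bound on the points of low regularity of a convex function (compare [2]). We include a proof.

**Lemma 4.1** *For $0<\tau<1$ there is a set $\mathcal N_\tau\subset\Omega$, with $\dim\mathcal N_\tau\le m-1+\tau$, such that, for all $u\in\Omega\setminus\mathcal N_\tau$ and $R>0$,*

$$\int_{RB}\omega(q,u,w)\,dq=O(w^{1+\tau})\quad\text{as }w\downarrow0.$$

**Proof.** It suffices to treat each integer $R$ separately. The function $\Psi(u):=-\int_{RB}V(q,u)\,dq$ is finite and convex on $\Omega$, so its distributional Laplacian is a nonnegative Radon measure $\mu$. Write $B(u,r)$ for balls in $\Theta$. By the standard density theorem [14, Theorem 6.9], we have $\mu(B(u,r))=O(r^{m-1+\tau})$ as $r\downarrow0$ for all $u$ outside a set of zero $(m-1+\tau)$-dimensional Hausdorff measure.

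Fix such a $u$. Subtract from $\Psi$ an affine minorant that is exact at $u$, obtaining a convex function $\Psi_0\ge0$. By Green's formula, the mean of $\Psi_0$ on $\partial B(u,r)$ is a constant multiple of

$$\int_0^r\rho^{1-m}\mu(B(u,\rho))\,d\rho=O(r^{1+\tau}).$$

By Jensen's inequality, $\Psi_0(u\pm we_i)$ is at most the mean of $\Psi_0$ on $B(u\pm we_i,w)$. This is at most $2^m$ times its mean on $B(u,2w)$, and is therefore $O(w^{1+\tau})$. The integral in the statement is the sum of the $2m$ numbers $\Psi_0(u\pm we_i)$. ■

Fix $u\in\Omega$ and $0<\ell\le1$. Write $V(q):=V(q,u)$, let $T_q:=L_{\pi_u(q)}$ be the tangent of $V$ at $q$, and set

$$M(q):=\{h\mid|h|\le1,\ V(q+h)+V(q-h)-2V(q)\le\ell^2\}.$$

This is a symmetric compact convex set containing $\ell B$, and $0\le V-T_q\le\ell^2$ on $q+M(q)$. These sets are versions of Macbeath regions. The following lemma, and the covering based on it, adapt the cap covering technique of [6] and [1].

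**Lemma 4.2** *If $q+\frac18M(q)$ meets $q'+\frac18M(q')$, then*

$$q+M(q)\subset q'+19M(q'),\qquad|T_q-T_{q'}|\le40\ell^2\ \text{ on }q+M(q),\qquad|\pi_u(q)-\pi_u(q')|\le40\ell.$$

**Proof.** Suppose first that $r\in q+\frac12M(q)$. For $h\in\frac12M(q)$, the points $r\pm h$ lie in $q+M(q)$, so $V(r+h)+V(r-h)-2V(r)\le2\ell^2$. The left side is convex in $h$ and vanishes at $0$. Hence $M(q)\subset4M(r)$.

Now let $r\in q+\frac18M(q)$. Then $q\in r+\frac12M(r)$, so also $M(r)\subset4M(q)$. The affine function $\phi:=T_r-T_q$ satisfies $\phi(q)\le0\le\phi(r)$, and $\phi\le\ell^2$ on $q+M(q)$. With $\gamma:=\max_{h\in M(q)}\{\phi(q+h)-\phi(q)\}$, we obtain

$$\phi(q)+\gamma\le\ell^2,\qquad\phi(q)+\gamma/8\ge0.$$

Therefore $\gamma\le8\ell^2/7$ and $|\phi(q)|\le\ell^2/7$. It follows that $|T_r-T_q|\le2k\ell^2$ on $q+kM(q)$ for every $k\ge1$.

Apply these facts to a common point $r$ of the two sets in the statement. They give $M(q)\subset16M(q')$ and $q-q'\in\frac{17}8M(q')$, which proves the inclusion. On $q+M(q)$ we then have $|T_q-T_r|\le2\ell^2$ and $|T_r-T_{q'}|\le38\ell^2$. Finally, an affine function bounded by $40\ell^2$ on a ball of radius $\ell$ has gradient of norm at most $40\ell$. ■

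**Proposition 4.1** *If $0<\tau<1$ and $u\in\Omega\setminus\mathcal N_\tau$, then $\dim\Gamma(u)\le n-\dfrac{2\tau}{1+\tau}$.*

**Proof.** By the Lindelöf property, the witnesses at $u$ are covered by countably many bounded families of the following kind. There are $a_0$ and $\eta>0$ such that, for any two members, written with and without primes,

$$|a-a_0|\le\eta,\qquad\langle a_0,b\rangle\le-4\eta,\qquad|x'-x|\le\eta.$$

Fix one family, and let $Z$ be the set of its points $x+y$. The vectors $y$ form the image of $Z$ under the Lipschitz map $q\mapsto q-\pi_u(q)$. Since Hausdorff dimension is at most upper Minkowski dimension, it is enough to prove that

$$\operatorname{vol}(Z+\ell B)\le C\ell^{2\tau/(1+\tau)}\quad\text{for small }\ell.\tag{6}$$

Here and below, constants may depend on $K$, $u$, $\tau$ and the family, but not on $\ell$ or on the index $j$ introduced in Step 2. Put $w:=\ell^{2/(1+\tau)}\le\ell$.

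*Step 1: the normals $z^*$ vary almost orthogonally to $a_0$.* For two members of the family we have $\langle z+a-z',z^{*\prime}\rangle\le0$ and $\langle z'-z,z^*\rangle\le0$. Since $\langle a,z^*\rangle=0$,

$$\langle a,z^{*\prime}-z^*\rangle\le\langle z'-z,z^{*\prime}-z^*\rangle\le\eta|z^{*\prime}-z^*|.$$

Replacing $a$ by $a_0$, and then exchanging the two members, we get

$$|\langle a_0,z^{*\prime}-z^*\rangle|\le2\eta|z^{*\prime}-z^*|.\tag{7}$$

*Step 2: a covering.* To a witness we associate the point $p:=(x+y,v)$, the center $\bar q:=x+y+b_X$, and the core $\bar q+\frac18M(\bar q)$. Since $z^*+tb\in N_K(z)$ for $t\ge0$, we have $\pi_u=x$ and $V=L_x$ on the half-line $x+y+\mathbb R_+b_X$. Thus $T_{\bar q}=L_x$ and $\pm b_X\in M(\bar q)$.

Choose a maximal collection of members with pairwise disjoint cores. It is finite, because the cores contain balls of radius $\ell/8$ and lie in a ball $RB$ independent of $\ell$. Denote the data of the $j$th chosen member by $x_j,b_j,p_j$, its center by $q_j$ and its core by $Q_j$, and put $M_j:=M(q_j)$. Assign every member of the family to an index $j$ such that its core meets $Q_j$. Accordingly, $Z=\bigcup_jZ_j$.

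Consider the convex set

$$S_j:=\{(q,v)\in(q_j+19M_j)\times\Theta\mid V(q,u')+\langle u'-u,v\rangle\le L_{x_j}(q)+40\ell^2\ \text{ for all }u'\in\Omega\}.$$

It contains the following points:

- (a) the point $p$ of every member assigned to $j$, by (5) and Lemma 4.2;
- (b) the point $p_j$ and the points $p_j+b_j+(h,0)$ with $|h|\le\ell$, by (5);
- (c) some point $(q,v)$ for each $q\in q_j+M_j$, where $-v$ is a supergradient of $V(q,\cdot)$ at $u$.

*Step 3: the fibers of $S_j$ are small.* Let $(q,v),(q,v')\in S_j$. Use $u'=u+we_i$ for the first point and $u'=u-we_i$ for the second. Adding, and using $L_{x_j}(q)\le V(q,u)$, gives

$$w(v_i-v_i')\le2V(q,u)-V(q,u+we_i)-V(q,u-we_i)+80\ell^2.$$

By symmetry, the fiber of $S_j$ over $q$ has diameter at most $80m(\omega(q,u,w)+\ell^2)/w$. Put

$$d_j:=\min_{q\in Q_j}\frac{\omega(q,u,w)+\ell^2}{w}\ \ge\ \ell,$$

and let $\hat q$ be a minimizer. For any $q\in q_j+19M_j$ we can write

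$$\hat q=\tfrac1{40}q+\tfrac{39}{40}q'',\qquad q''\in q_j+\tfrac{24}{39}M_j.$$

By (c) and convexity, the fiber over $\hat q$ contains a copy of the fiber over $q$ scaled by $1/40$. So every fiber of $S_j$ has diameter at most $Cd_j$.

*Step 4: $Z_j$ is thin in the direction $(b_j)_X$.* Let $p=(q,v)$ and $p'=(q',v')$ come from members assigned to $j$, and suppose that

$$q'-q=t(b_j)_X+h,\qquad0\le t\le1,\quad|h|\le2\ell.$$

We claim that $t\le C_1d_j$ for a constant $C_1>0$. By (a), (b) and convexity, $S_j$ contains

$$\tfrac14\big[p'+p_j+2(p_j+b_j)\big]\quad\text{and}\quad\tfrac14\big[p+(p_j+tb_j)+2\big(p_j+b_j+(h/2,0)\big)\big].$$

These points have the same first component, so Step 3 gives $|v'-v-t(b_j)_\Theta|\le Cd_j$. By Lemma 4.2, $|x'-x|\le80\ell$. Since $\ell\le d_j$, it follows that $z^{*\prime}-z^*=tb_j+e$ with $|e|\le Cd_j$. Now (7) yields

$$4\eta t-|a_0||e|\le2\eta(t+|e|),$$

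which proves the claim.

*Step 5: the volume estimate.* Let $t$ run through the integer multiples of $2C_1d_j$ in $[0,1]$. There are at least $1/(2C_1d_j)$ of them. By Step 4, the open sets $Z_j+\ell B+t(b_j)_X$ are pairwise disjoint, and they lie in $q_j+21M_j$. Hence

$$\operatorname{vol}(Z_j+\ell B)\le Cd_j\operatorname{vol}(Q_j)\le\frac Cw\int_{Q_j}\big(\omega(q,u,w)+\ell^2\big)\,dq.$$

The sets $Q_j$ are disjoint subsets of $RB$, and $\ell^2=w^{1+\tau}$. Summing over $j$ and applying Lemma 4.1 gives $\operatorname{vol}(Z+\ell B)\le Cw^\tau$, which is (6). ■

**Theorem 4.1** *Let $\Phi:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ be proper and e-convex, with e-convex domain. Then*

$$\dim E_s\le m-\frac{2s}{1+s}\quad\text{for all }0<s\le1.$$

*In particular, $\dim\Delta(u)\le n-1$ for Lebesgue almost every $u\in U$.*

**Proof.** The set $U\setminus\operatorname{int}U$ has dimension at most $m-1$, so it can be disregarded, and we may assume $\operatorname{int}U\ne\emptyset$. Take $K:=\operatorname{cl}D$, so that $\Omega=\operatorname{int}U$.

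If $\frac{1-s}{1+s}<\tau<1$, then $n-\frac{2\tau}{1+\tau}<n-1+s$. By Lemma 3.2 and Proposition 4.1, we get $E_s\cap\Omega\subset\mathcal N_\tau$. Letting $\tau\downarrow\frac{1-s}{1+s}$ gives

$$\dim E_s\le m-1+\frac{1-s}{1+s}=m-\frac{2s}{1+s}.$$

The last assertion follows because $\bigcup_kE_{1/k}$ is null. ■

## 5 Fenchel Duality Problem

For the problem of minimizing $f$ over a set $A$, the perturbation function used in [9] is

$$\Phi(x,u):=f(x+u)+\delta_A(x),$$

so $m=n$. If $f$ is proper and e-convex, $A$ is nonempty and e-convex, and $\operatorname{dom}f$ is e-convex, then Theorem 4.1 applies. We show that it is sharp for these problems when $n\ge3$.

The main step is to build a convex-concave function whose derivative in the concave variable $r$ is a Weierstrass function of the other variable, for all $r$ in a large Cantor set.

**Lemma 5.1** *There is a $C^1$ function $H(\xi,r)$ on $\mathbb R^2$, convex in $\xi$ and strictly concave in $r$, with $1\le\partial_rH\le5$, such that, for every $0<s\le1$, the set*

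$$R_s:=\{r\mid\text{the graph of }\partial_rH(\cdot,r)\text{ over }[0,1]\text{ has dimension at least }1+s\}$$

*contains $0$ and has dimension at least $(1-s)/(1+s)$.*

**Proof.** First fix rational numbers $s,d$ with $0<s<1$ and $0<d<\frac{1-s}{1+s}$. Put $\lambda:=2^{s-1}$, and choose $\kappa$ with $1+s<\kappa<(1-s)/d$. Then

$$\sum_j\lambda^j4^j2^{-\kappa j}<\infty\qquad\text{and}\qquad\sum_j\lambda^j2^{\kappa dj}<\infty.\tag{8}$$

The first series will control convexity in $\xi$, and the second concavity in $r$.

Let $\mathcal C_d\subset[0,1]$ be the symmetric Cantor set of ratio $\rho:=2^{-1/d}<1/2$. It contains $0$ and has dimension $d$. Its $i$th generation consists of $2^i$ intervals of length $\rho^i$, at mutual distances at least $\gamma\rho^i$, where $\gamma:=1-2\rho$. Take a smooth function $\chi$, compactly supported in $(-\gamma/2,1+\gamma/2)$, with $\chi(r)=r$ on $[0,1]$. For $j\ge0$, let $i:=\lceil\kappa dj\rceil$ and

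$$\varphi_j(r):=\sum_e\rho^i\chi\big((r-e)/\rho^i\big),$$

where $e$ runs through the left endpoints of the intervals of generation $i$. The summands have disjoint supports. Hence, with $C$ independent of $j$,

$$\varphi_j'=1\text{ on }\mathcal C_d,\qquad|\varphi_j|\le C2^{-\kappa j},\qquad|\varphi_j'|\le C,\qquad\int_{\mathbb R}|\varphi_j''|\le C2^{\kappa dj}.$$

Define $\psi_j$ by $\psi_j''=|\varphi_j''|$ and $\psi_j(0)=\psi_j'(0)=0$. Then $|\psi_j'|\le C2^{\kappa dj}$.

Given a dyadic interval $J\subset(0,1)$, and a smooth compactly supported function $\theta:\mathbb R\to[0,1]$ equal to $1$ on $J$, put

$$G(\xi,r):=\sum_{j\ge0}\lambda^j\big[\theta(\xi)\cos(2\pi2^j\xi)\varphi_j(r)-\psi_j(r)\big].$$

Each bracket is concave in $r$. By (8), the series converges locally uniformly, and the termwise derivatives $\partial_r$, $\partial_\xi$ and $\partial_\xi^2$ converge uniformly to bounded functions. Thus $G$ is $C^1$ and concave in $r$. Moreover, $G(\cdot,0)$ is bounded, and

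$$\partial_rG(\xi,r)=\mathcal W_\lambda(\xi)-\sum_j\lambda^j\psi_j'(r)\quad\text{for }\xi\in J,\ r\in\mathcal C_d.$$

Now enumerate all the admissible rational pairs as $(s_k,d_k)$, $k\ge1$. Construct the corresponding $\lambda_k$ and $G_k$, choosing the intervals $J_k$ and the functions $\theta_k$ so that the latter have pairwise disjoint supports. Take $\varepsilon_k>0$ such that $|G_k(\cdot,0)|$, $|\partial_rG_k|$, $|\partial_\xi G_k|$ and $|\partial_\xi^2G_k|$ are at most $2^{-k}/\varepsilon_k$. Define

$$H(\xi,r):=\xi^2+3r-\sqrt{1+r^2}+\sum_k\varepsilon_kG_k(\xi,r).$$

This function is $C^1$ and strictly concave in $r$, with $\partial_\xi^2H\ge1$ and $1\le\partial_rH\le5$.

For $r\in\mathcal C_{d_k}$, the function $\partial_rH(\cdot,r)-\varepsilon_k\mathcal W_{\lambda_k}$ is constant on $J_k$. By Theorem 2.3, $\mathcal C_{d_k}\subset R_{s_k}$. For $s<1$, it follows that

$$\dim R_s\ge\sup\{d_k\mid s_k\ge s\}=\frac{1-s}{1+s}.$$

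Finally, $0$ belongs to every $\mathcal C_{d_k}$, so $0\in R_1\subset R_s$ for all $s$. ■

Let $n\ge3$ and $I:=[0,1]^{n-2}$, and write $x=(\tilde x,x_n)\in\mathbb R^{n-1}\times\mathbb R$. For $\xi\in I$, let $\varrho(\xi,\cdot)$ be the inverse of the increasing concave bijection $H(\xi_1,\cdot)$ of $\mathbb R$. The function $\varrho$ is continuous, and convex in its second argument. Therefore

$$h(\tilde x):=\max_{\xi\in I}\varrho\big(\xi,\langle\tilde x,(\xi,1)\rangle\big),\qquad g(x):=h(\tilde x)+x_n\tag{9}$$

are finite convex functions.

The inequality $h(\tilde x)\le r$ says that the affine function $\xi\mapsto\langle\tilde x,(\xi,1)\rangle$ minorizes $\xi\mapsto H(\xi_1,r)$ on $I$. Taking tangents of this convex function, we obtain

$$\max\{\langle\tilde x,(\xi,1)\rangle\mid h(\tilde x)\le r\}=H(\xi_1,r)\quad\text{for all }\xi\in I,\ r\in\mathbb R.\tag{10}$$

In particular, every sublevel set of $h$ is nonempty. Define

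$$D^0:=\{(x,r)\mid x_n>0,\ g(x)\le r\},\qquad Y(r):=\{\vartheta\,(\xi,1,\partial_rH(\xi_1,r))\mid\vartheta>0,\ \xi\in I\}.$$

**Lemma 5.2** *For every $r\in\mathbb R$ and $y\in Y(r)$, there is $\alpha$ such that $\langle x,y\rangle<\alpha$ on $D^0_r$, while no $v\in\mathbb R$ satisfies $\langle x,y\rangle+v(r'-r)<\alpha$ for all $(x,r')\in D^0$. Moreover, $\dim Y(r)\ge n-1$ for all $r$, and $\dim Y(r)\ge n-1+s$ for $r\in R_s$.*

**Proof.** We may assume $\vartheta=1$, so that $y_n=\partial_rH(\xi_1,r)$. Put $\alpha:=H(\xi_1,r)$. By (10), for $t>0$ and $r'\in\mathbb R$,

$$\max\{\langle x,y\rangle\mid(x,r')\in D^0,\ x_n=t\}=H(\xi_1,r'-t)+ty_n.$$

For $r'=r$ this is smaller than $\alpha$, by strict concavity. A number $v$ as in the statement would satisfy

$$H(\xi_1,r'-t)+ty_n+v(r'-r)<H(\xi_1,r)\quad\text{for all }t>0,\ r'\in\mathbb R.$$

Letting $t\downarrow0$ shows that $-v$ is a supergradient of $H(\xi_1,\cdot)$ at $r$, so $v=-y_n$. But then the two sides are equal for $r'=r+t$, a contradiction.

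Finally, $Y(r)$ is locally bi-Lipschitz equivalent to the product of $(0,\infty)\times[0,1]^{n-3}$ with the graph of $\partial_rH(\cdot,r)$ over $[0,1]$. Its dimension is therefore at least $n-2$ plus the dimension of that graph. ■

**Theorem 5.1** *Let $n\ge3$, let $f$ be the indicator function of $\{x\mid x_n>0\}$, and let $A$ be the closed convex set $\{x\mid g(x)\le0\}$, with $g$ as in (9). Then (C1), and hence stable strong Fenchel duality, holds at every $u\in\mathbb R^n$. Nevertheless, $\dim\Delta(u)\ge n-1$ for every $u$, $\dim\Delta(0)=n$, and*

$$\dim E_s=n-\frac{2s}{1+s}\quad\text{for all }0<s\le1.$$

**Proof.** Here $\Phi=\delta_D$, where

$$D=\{(x,u)\mid g(x)\le0,\ x_n+u_n>0\}=\{(x,u)\mid(x+u_ne_n,u_n)\in D^0\}.$$

Both $D$ and $\Phi$ are e-convex. All sections $D^0_r$ are nonempty, so $U=\mathbb R^n$.

Fix $u$, put $r:=u_n$, and take $y\in Y(r)$ and $\alpha$ as in Lemma 5.2. Then $\langle x,y\rangle<\alpha-ry_n$ on $D_u$. Suppose that $v\in\mathbb R^n$ extends this inequality as in (4). For $(x,r')\in D^0$, the point $(x-r'e_n,\,u+(r'-r)e_n)$ belongs to $D$, and therefore

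$$\langle x,y\rangle+(v_n-y_n)(r'-r)<\alpha.$$

This contradicts Lemma 5.2. By Lemma 3.1, $Y(u_n)\subset\Delta(u)$.

The assertions on $\Delta(u)$ and $\Delta(0)$ follow, and $E_s\supset\mathbb R^{n-1}\times R_s$. Thus $\dim E_s\ge n-1+\frac{1-s}{1+s}$, and Theorem 4.1 gives the reverse inequality. ■

In particular, for $n\ge3$, the conclusion "Lebesgue null" in Proposition 3.1 cannot be replaced by any dimension bound smaller than $n$.

## 6 Lagrange Duality Problem

Consider now the minimization of $f$ subject to $g_t(x)\le0$, $t\in T:=\{1,\dots,m\}$, where all the functions are proper and e-convex and the problem is feasible. Its perturbation function is

$$\Phi(x,u):=\begin{cases}f(x)&\text{if }g_t(x)\le u_t\text{ for all }t\in T,\\+\infty&\text{otherwise.}\end{cases}$$

Its domain is e-convex whenever $\operatorname{dom}f$ is. These problems show that Theorem 4.1 is sharp for every number of parameters.

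**Theorem 6.1** *Let $n\ge3$ and $m\ge1$. Take $f$ as in Theorem 5.1, $g_1:=g$, and $g_t\equiv-1$ for $t\ge2$. Then (C1), and hence stable strong duality, holds at every point of $\mathbb R\times(-1,\infty)^{m-1}$. Moreover, $\dim\Delta(0)=n$ and*

$$\dim E_s=\dim(E_s\cap\operatorname{int}U)=m-\frac{2s}{1+s}\quad\text{for all }0<s\le1.$$

**Proof.** We have $\Phi=\delta_D$, with the e-convex set $D=D^0\times[-1,\infty)^{m-1}$. Hence $\operatorname{int}U=\mathbb R\times(-1,\infty)^{m-1}$.

Let $u\in\operatorname{int}U$, and restrict (4) to parameters $u'$ that differ from $u$ only in the first coordinate. Lemmas 3.1 and 5.2 then give $Y(u_1)\subset\Delta(u)$. So $\dim\Delta(0)=n$ and $E_s\supset R_s\times(-1,\infty)^{m-1}$. Lemma 5.1 and Theorem 4.1 complete the proof. ■

The case of one constraint has a consequence that can be stated without duality. For a convex function $h$, let

$$\mathcal G_h(r):=\bigcup\{\partial h(\tilde x)\mid h(\tilde x)=r\}$$

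be the gradient image of its level set.

**Corollary 6.1** *Let $N\ge2$. For every convex function $h:\mathbb R^N\to\mathbb R$ and every $0<s\le1$,*

$$\dim\{r\in\mathbb R\mid\dim\mathcal G_h(r)\ge N-1+s\}\le\frac{1-s}{1+s}.$$

*For the function $h$ in (9), with $n=N+1$, this set is nonempty and equality holds for all $s$.*

**Proof.** Put $n:=N+1$ and $K:=\{(x,r)\mid x_n\ge0,\ h(\tilde x)+x_n\le r\}$, so that $\Omega=(\inf h,\infty)$. If $h(\tilde x)=r$, $\zeta\in\partial h(\tilde x)$ and $\vartheta>0$, then

$$z=(\tilde x,0,r),\qquad z^*=\vartheta(\zeta,1,-1),\qquad a=(0,1,1),\qquad b=(0,-1,0)$$

define a witness at $r$. Hence $\dim\Gamma(r)\ge1+\dim\mathcal G_h(r)$ whenever the level set is nonempty. By Proposition 4.1, the set in the statement lies in $\mathcal N_\tau\cup\{\inf h\}$ for every $\tau\in(\frac{1-s}{1+s},1)$. This proves the bound.

For the function in (9), let $\tilde x$ attain the maximum in (10). Then $h(\tilde x)=r$, and the differentiable convex minorant $\varrho(\xi,\langle\cdot,(\xi,1)\rangle)$ of $h$ is exact at $\tilde x$. Its gradient there is $(\xi,1)/\partial_rH(\xi_1,r)$, which therefore belongs to $\mathcal G_h(r)$.

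The map $(\xi,t)\mapsto(\xi,1)/t$ is bi-Lipschitz on $I\times[1,5]$. Thus $\dim\mathcal G_h(r)\ge(n-3)+1+s=N-1+s$ for all $r\in R_s$, and Lemma 5.1 gives equality. ■

## References

[1] Bárány, I., Larman, D.G. (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35: 274–291.

[2] Buczolich, Z., Seuret, S. (2017) Multifractal properties of typical convex functions. arXiv:1704.02816.

[3] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S. (2016) Generic minimizing behavior in semi-algebraic optimization. *SIAM J. Optim.* 26: 513–534.

[4] Drusvyatskiy, D., Lewis, A.S. (2011) Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139: 2519–2527. arXiv:1005.1082.

[5] Dür, M., Jargalsaikhan, B., Still, G. (2017) Genericity results in linear conic programming: a tour d'horizon. *Math. Oper. Res.* 42: 77–94.

[6] Ewald, G., Larman, D.G., Rogers, C.A. (1970) The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17: 1–20.

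[7] Fajardo, M.D. (2015) Regularity conditions for strong duality in evenly convex optimization problems. An application to Fenchel duality. *J. Convex Anal.* 22 (3).

[8] Fajardo, M.D., Grad, S.-M., Vidal, J. (2019) New duality results for evenly convex optimization problems. arXiv:1904.10478.

[9] Fajardo, M.D., Vidal, J. (2016) Stable strong Fenchel and Lagrange duality for evenly convex optimization problems. *Optimization* 65: 1675–1691.

[10] Fajardo, M.D., Vidal-Nunez, J. (2024) Lagrange duality on DC evenly convex optimization problems via a generalized conjugation scheme. arXiv:2403.11248.

[11] Fajardo, M.D., Vidal-Nunez, J. (2025) On Fenchel c-conjugate dual problems for DC optimization: characterizing weak, strong and stable strong duality. arXiv:2501.08061.

[12] Larman, D.G. (1971) On a conjecture of Klee and Martin for convex bodies. *Proc. London Math. Soc.* (3) 23: 668–682.

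[13] Martínez-Legaz, J.E., Vicente-Pérez, J. (2011) The e-support function of an e-convex set and conjugacy for e-convex functions. *J. Math. Anal. Appl.* 376: 602–612.

[14] Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

[15] Pataki, G., Tunçel, L. (2001) On the generic properties of convex optimization problems in conic form. *Math. Program.* 89: 449–457.

[16] Rockafellar, R.T. (1970) *Convex Analysis.* Princeton University Press.

[17] Shen, W. (2018) Hausdorff dimension of the graphs of the classical Weierstrass functions. *Math. Z.* 289: 223–266.

[18] Zălinescu, C. (2002) *Convex Analysis in General Vector Spaces.* World Scientific.
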